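# Sharp exponential rates of the kernel density estimator for negatively associated random variables with decaying covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat f_n$ be the kernel estimator, with bandwidth $h$ and a kernel of bounded variation, of the bounded common density of negatively associated random variables whose covariances at lag $j$ are $O(\exp(-bj^\gamma))$. We bound the probability of a deviation $\varepsilon$ from the mean by $Ce^{-c\Psi}$, with an explicit exponent $\Psi$, and give a version that is uniform over the real line. We also construct stationary sequences, depending on $n,h,\varepsilon$, for which this probability is at least $ce^{-C\Psi}$. Both bounds hold for small $h$ and $\varepsilon$ when $nh\varepsilon$ exceeds a power of $\log(1/h)$; for $\gamma=1$ the upper bound also requires $\varepsilon\sqrt{\log n}\le\log(1/h)$. For small fixed $\varepsilon$ and $h=n^{-\alpha}$, $0<\alpha<1$, the worst-case exponent has order $nh^2+(nh)^{2\gamma/(1+\gamma)}$ if $\gamma<1$, and $nh/(\log n)^{1/\gamma}$ if $\gamma\ge1$.

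*AMS Subject Classification:* 62G07; 62G20; 60E15

*Keywords:* Covariance decay; Exponential rates; Kernel estimation; Lower bounds; Negative association.

## 1. Introduction

For an independent sample, Bernstein's inequality bounds the deviation probabilities of the kernel density estimator with an exponent of order $nh\varepsilon^2$. Negative association, introduced by Alam and Saxena [1] and Joag-Dev and Proschan [8], preserves the classical exponential inequalities for sums of monotone functions (Shao [14]). A kernel is not monotone, so the independent exponent does not carry over directly.

Following the work of Henriques and Oliveira [5] on positive association, Jabbari Nooghabi [6] treated stationary negatively associated samples under a covariance condition. The pointwise exponent in [6] is $nh^2\varepsilon^2/p_n$, where $p_n$ is a block length. The uniform exponent, over compact intervals and for $nh^3\to\infty$, is $\varepsilon^2/h$. Hoeffding's inequality for the monotone parts of the kernel gives $nh^2\varepsilon^2$ with no covariance condition. The corresponding almost sure rate $\sqrt{\log n/(nh^2)}$ is obtained for a wider dependence class by Ba et al. [2]; see also Li, Zhou and Liu [10].

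General inequalities for weakly dependent sums do make use of rapid decay. For fixed $\varepsilon$, those of Kallabis and Neumann [9] and Doukhan and Neumann [4] give exponents of order at most $(nh)^{1/2}$. Under mixing assumptions, those of Merlevède, Peligrad and Rio give at best $nh/(\log n)^2$ for geometric rates [11], and $(nh)^\gamma$ for rates $\exp(-bj^\gamma)$ with $\gamma<1$ [12].

We determine the order of the worst-case exponent for negatively associated variables with a bounded density and covariances $O(\exp(-bj^\gamma))$. For small $h,\varepsilon$ in the range (2.2) below, it is
$$
\min\Big\{\frac{nh\varepsilon^2}{\kappa},\ nh^2\varepsilon^2+(nh\varepsilon)^{2\gamma/(1+\gamma)}\Big\},\qquad \kappa=\big(\log(1/h)\big)^{\min\{\frac{1+\gamma}{2\gamma},\,\frac1\gamma\}}.
$$
If the bivariate densities are bounded as well, the divisor $\kappa$ disappears; when $\gamma=1$ we prove this for $\varepsilon\le(\log n)^{-1/2}$. We know of no earlier upper or lower bound of this order under these assumptions.

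Section 2 contains the assumptions and some basic inequalities. In Section 3 we bound Laplace transforms and construct a stationary negatively associated sequence with rare clusters. The upper and lower bounds are proved in Section 4. Section 5 treats geometric, subgeometric and polynomial covariances.

## 2. Definitions, assumptions and some lemmas

**Definition 2.1.** The kernel estimator with kernel $K$ and bandwidth $h$ is
$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

**Definition 2.2.** A family $\{X_i\}$ is negatively associated (NA) if $\operatorname{Cov}(F(X_i,i\in A),G(X_i,i\in B))\le0$ for all disjoint finite sets $A,B$ and all coordinatewise nondecreasing $F,G$ for which the covariance exists.

We use the following assumptions. Stationarity is not among them.

**A1.** The sequence $\{X_i,i\ge1\}$ is NA, with common density $f\le M$.

**A2.** The kernel $K$ is integrable and of bounded variation, and $\int K=1$.

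**A3.** $EX_1^2<\infty$, and $|\operatorname{Cov}(X_i,X_j)|\le a\exp(-b|i-j|^\gamma)$ for $i\ne j$, where $a,b,\gamma>0$.

**A4.** For $i\neq j$, the pair $(X_i,X_j)$ has a density bounded by $M_2$.

*Case I* means that A1–A3 are assumed, and *Case II* that A1–A4 are assumed. Throughout, $0<h\le1/3$ and
$$
\ell=\log\frac1h,\qquad
\kappa=\begin{cases}\ell^{(1+\gamma)/(2\gamma)},&\gamma\le1,\\ \ell^{1/\gamma},&\gamma\ge1,\end{cases}\qquad
\sigma=\begin{cases}\kappa&\text{in Case I},\\1&\text{in Case II}.\end{cases}
$$
Our exponent is
$$
\Psi=\min\Big\{\frac{nh\varepsilon^2}{\sigma},\ nh^2\varepsilon^2+(nh\varepsilon)^{2\gamma/(1+\gamma)}\Big\},\tag{2.1}
$$
and the upper bound will be proved in the range
$$
\frac{\kappa}{nh}\le\varepsilon\le1,\qquad\text{and, if }\gamma=1,\quad \varepsilon\sqrt{\log n}\le\sigma.\tag{2.2}
$$
For $\gamma\ge1$ and $\kappa/(nh)\le\varepsilon\le1$, the minimum in (2.1) is its first term. The letters $c,C$ denote positive constants that may depend on $K$ and on the constants in the assumptions, but never on $n,h,\varepsilon$.

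Let $\mathcal G$ be the set of functions $g:\mathbb R\to[-1,1]$ with total variation at most 1. If $g\in\mathcal G$, then $|g|\in\mathcal G$. Moreover $g=g_1-g_2$, where $g_1,g_2$ are nondecreasing and their oscillations $v_1,v_2$ satisfy $v_1+v_2\le1$. For a finite index set $A$, put
$$S_A=S_A(g)=\sum_{i\in A}\big(g(X_i)-Eg(X_i)\big),\qquad \Lambda_A(\lambda)=\log Ee^{\lambda S_A}.$$
The first lemma is the standard Hoeffding bound.

**Lemma 2.1.** Under A1, for $g\in\mathcal G$ and real $\lambda$, we have $\Lambda_A(\lambda)\le\lambda^2|A|/8$. Consequently $P(\pm S_A>t)\le e^{-2t^2/|A|}$ for $t>0$, and $\|S_A\|_8\le C|A|^{1/2}$.

**Proof.** By NA, $E\prod_i e^{\lambda g_q(X_i)}\le\prod_i Ee^{\lambda g_q(X_i)}$ for either sign of $\lambda$. Hoeffding's lemma gives $\log Ee^{\lambda S_A(g_q)}\le\lambda^2v_q^2|A|/8$. Apply Hölder's inequality with exponents $(v_1+v_2)/v_q$, omitting any part with $v_q=0$. □

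The next lemma combines a comparison argument of Newman [13] with a cube-root covariance bound of the kind used in [3, 6]. Put $b_1=b/4$.

**Lemma 2.2.** Assume A1 and A3. Let $g\in\mathcal G$ and $\min B-\max A\ge d\ge1$. For real or complex Lipschitz functions $\phi,\psi$,
$$|\operatorname{Cov}(\phi(S_A),\psi(S_B))|\le C\operatorname{Lip}(\phi)\operatorname{Lip}(\psi)\,e^{-b_1d^\gamma}.$$

**Proof.** We may take $\phi,\psi$ real and 1-Lipschitz. Let $G$ be $g_1+g_2$, shifted to take values in $[0,1]$, and let $T_A=\sum_{i\in A}G(X_i)$. The functions $T_A\pm\phi(S_A)$ and $T_B\pm\psi(S_B)$ are coordinatewise nondecreasing. Add the two NA inequalities with equal signs, and then the two with opposite signs. This gives
$$|\operatorname{Cov}(\phi(S_A),\psi(S_B))|\le-\operatorname{Cov}(T_A,T_B).$$

The function $G_\tau(y)=\tau^{-1}\int_0^\tau G(y+u)\,du$ is $\tau^{-1}$-Lipschitz. The same argument, with $\tau^{-1}X_i\pm G_\tau(X_i)$, gives $|\operatorname{Cov}(G_\tau(X_i),G_\tau(X_j))|\le\tau^{-2}|\operatorname{Cov}(X_i,X_j)|$. Since $E|G_\tau(X_i)-G(X_i)|\le M\tau$,
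$$|\operatorname{Cov}(G(X_i),G(X_j))|\le\inf_{\tau>0}\{\tau^{-2}|\operatorname{Cov}(X_i,X_j)|+2M\tau\}\le Ce^{-b|i-j|^\gamma/3}.$$
At most $r$ pairs $(i,j)\in A\times B$ have $j-i=r$. Summing over $r\ge d$ finishes the proof. □

**Lemma 2.3.** In the setting of Lemma 2.2, if $|A|,|B|\le m$, then
$$\Lambda_{A\cup B}(\lambda)\le\Lambda_A(\lambda)+\Lambda_B(\lambda)+C\lambda^2m\exp\big(C\lambda^2m-b_1d^\gamma/3\big).\tag{2.3}$$

**Proof.** Put $U=e^{\lambda S_A}-1$ and $U'=e^{\lambda S_B}-1$. Since $|e^z-1|\le|z|e^{|z|}$, Lemma 2.1 gives
$$\|U\|_4,\ \|U'\|_4\le\eta:=C|\lambda|\sqrt m\,e^{C\lambda^2m}.$$
For $R\ge1$, the variable $U\wedge R$ is a $2R|\lambda|$-Lipschitz function of $S_A$. Also $|U\wedge R|\le|U|$ and $0\le U-U\wedge R\le U^2/R$. The same holds for $U'$. By Lemma 2.2 and the Cauchy–Schwarz inequality,
$$|\operatorname{Cov}(U,U')|\le C\lambda^2R^2e^{-b_1d^\gamma}+2\eta^3/R.$$
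With $R=e^{b_1d^\gamma/3}$, this is bounded by the last term of (2.3). Finally $Ee^{\lambda S_A}Ee^{\lambda S_B}\ge1$, and $\log(x+y)\le\log x+|y|$ when $x\ge1$ and $x+y>0$. □

A bound by supremum norms would put $|\lambda|m$ in the exponent of (2.3). Having $\lambda^2m$ there is what leads to the power $2\gamma/(1+\gamma)$.

The lower bounds use a standard fact about coin tossing.

**Lemma 2.4.** Let $\zeta_1,\dots,\zeta_r$ be independent and uniform on $\{0,1\}$, and let $\Delta_1,\dots,\Delta_r\ge\Delta>0$ be numbers. For real $z$ and $0<\tau\le1/6$,
$$P\Big(\Big|z+\sum_j\zeta_j\Delta_j\Big|>\tau r\Delta\Big)\ge11^{-1-32\tau^2r}.$$

**Proof.** Let $d=\lfloor32\tau^2r\rfloor+1\le r$. Form $d$ disjoint groups of $\lfloor r/d\rfloor\ge r/(2d)$ indices, and condition on the remaining coins. The sum $Z$ of the variables $(\zeta_j-\frac12)\Delta_j$ over one group is symmetric, and $EZ^4\le3(EZ^2)^2$. The Paley–Zygmund inequality gives $P(Z\ge\|Z\|_2/2)\ge3/32>1/11$. So, with probability at least $11^{-d}$, the total over the groups is at least $\Delta\sqrt{rd/32}>\tau r\Delta$. The same holds for its negative. Choose the direction that agrees with the sign of the remaining constant term. □

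## 3. Some preliminary results

Call $g\in\mathcal G$ *localized* if, for a fixed constant $C_0$,
$$E|g(X_i)|\le C_0h\qquad\text{and, in Case II,}\qquad E|g(X_i)g(X_j)|\le C_0h^2\quad(i\ne j).$$
Constants may now also depend on $C_0$. Put $\lambda_0=1/\kappa$ in Case I and $\lambda_0=\min(1,\ell/\kappa)$ in Case II. We begin with small index sets.

**Lemma 3.1.** Fix $L\ge1$ and let $p=\lceil L\ell^{1/\gamma}\rceil$. If $g$ is localized, $1\le|A|\le p$ and $|\lambda|\le c\lambda_0$, then
$$\Lambda_A(\lambda)\le C\lambda^2|A|h\sigma.$$
Here $c,C$ depend also on $L$.

**Proof.** Let $W=\sum_{i\in A}|g(X_i)|$. Then $EW\le C_0|A|h\le C$, and Lemma 2.1 applies to $W-EW$.

*Case I.* By $\log y\le y-1$ and Taylor's formula,
$$\Lambda_A(\lambda)\le\tfrac12\lambda^2E(W^2e^{W/\kappa}),\qquad|\lambda|\le1/\kappa.$$
If $\gamma\ge1$, then $W\le p\le C\kappa$, so the expectation is at most $C\kappa EW$. If $\gamma<1$, put $T=EW+\sqrt{2p\ell}\le C\kappa$. Lemma 2.1 gives $P(W>T)\le h^4$ and $E(W^4e^{2W/\kappa})\le C\kappa^4Ee^{3W/\kappa}\le C\kappa^4$. Hence
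$$E(W^2e^{W/\kappa})\le Te^{T/\kappa}EW+C\kappa^2h^2\le C\kappa|A|h.$$

*Case II.* For $|\lambda|\le1$ put $z_i=e^{\lambda g(X_i)}-1$. Expanding the product gives
$$\prod_{i\in A}(1+z_i)\le1+\sum_iz_i+e^{|\lambda|W}\sum_{i<j}|z_iz_j|.$$
Since $z_i\le\lambda g(X_i)+\lambda^2|g(X_i)|$ and $|z_i|\le2|\lambda g(X_i)|$,
$$\Lambda_A(\lambda)\le\lambda^2EW+4\lambda^2\sum_{i<j}E\big(|g(X_i)g(X_j)|e^{|\lambda|W}\big).$$
We have $\lambda_0^2p\le C\ell$, so $\lambda^2p\le\ell/2$ when $c$ is small. By Hölder's inequality and Lemma 2.1, each expectation in the last sum is at most
$$(C_0h^2)^{3/4}\exp(EW+\lambda^2p/2)\le Ch^{5/4}.$$
As $ph^{1/4}\le C$, the result follows. □

To pass to long intervals we use a Cantor-type set, as in [11]. We then average over its translates, which form a fractional cover in the sense of Janson [7]. Let $w(N)$ equal $N^{1-\gamma}$, $\log(eN)$ or $1$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.

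**Lemma 3.2.** Let $g$ be localized and let $I$ be an interval of at most $N$ indices. If $|\lambda|\le c\min\{\lambda_0,w(N)^{-1/2}\}$, then
$$\Lambda_I(\lambda)\le C\lambda^2|I|h\sigma.$$

**Proof.** Let $p$ be as in Lemma 3.1, with $L$ chosen below. We may assume $N>p$. Put $m_j=2^jp$, and let $J$ be the least index with $m_J\ge N$. For $0\le j\le J$ set
$$d_j=\big\lceil C_1(\lambda^2m_j+\log m_j+\ell)^{1/\gamma}\big\rceil.$$
Choose $C_1$, independently of $L$, so that the error term in (2.3) is at most $\lambda^2h$ for $m=m_j$, $d=d_j$ and every argument $\lambda'$ with $|\lambda'|\le2|\lambda|$. Since the $m_j$ grow geometrically and $m_J<2N$,
$$\sum_{j=0}^J\frac{d_j}{m_j}\le C\big(\lambda^2w(N)\big)^{1/\gamma}+C\,\frac{(\log p)^{1/\gamma}+\ell^{1/\gamma}}p,$$
with $C$ independent of $L$. Fix $L$ large and then $c$ small, so that this is at most $1/2$. The set
$$\mathcal C=\{i\in\mathbb Z:\ (i\bmod m_j)\ge d_j\text{ for }0\le j\le J\}$$
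then has period $m_J$ and density $\delta\ge1/2$.

Cut $I\cap\mathcal C$ at the multiples of $m_J$, then cut the pieces at the multiples of $m_{J-1}$, and continue down to $m_0$. A cut at level $j$ divides a piece into two sets with at most $m_j$ elements each, at distance at least $d_j$. Fewer than $|I|$ cuts leave both sets nonempty, and each final piece has at most $p$ elements. Lemmas 2.3 and 3.1 therefore give
$$\Lambda_{I\cap\mathcal C}(\lambda/\delta)\le C\lambda^2|I|h\sigma+|I|\lambda^2h.$$
The same bound holds for every translate of $\mathcal C$. Since
$$S_I=\frac1{m_J}\sum_{s=0}^{m_J-1}\delta^{-1}S_{I\cap(\mathcal C+s)},$$
convexity of the exponential completes the proof. □

We now construct the sequence behind the lower bounds. It takes values in $\{-1,0,1\}$, and its zeros occur in rare clusters. A weak negative correlation between nearby sites will offset the dependence that the clusters create.

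Let $2\le k\le m$ be even integers, and let
$$D=(m+1)e^{k^2/m},\qquad0<\theta\le\frac1{8m^2},\qquad0<\rho\le\rho^*:=\frac{\theta^2}{160\,m^2D^2}.\tag{3.1}$$
Let $\nu$ be the uniform law on the words $y\in\{-1,0,1\}^m$ with $k$ zeros and $(m-k)/2$ letters of each sign. Take independent variables $\omega_s$, $s\in\mathbb Z$, as follows.

- With probability $1-2\rho$, $\omega_s$ is a *push*, aimed at a uniformly chosen site of $[s,s+2m)$.
- With probability $\rho$, it is an *empty mark*.
- With probability $\rho$, it is a *loaded mark*, carrying a word with law $\nu$.

A mark at $s$ is *free* if there is no mark of either kind in $(s-m,s)$. The blocks $B_s=[s,s+m)$ of the free marks are disjoint.

On the block of a free loaded mark, let $(Y_i)_{i\in B_s}$ be its word, and call these sites *covered*. At an uncovered site $i$, let $Y_i=1$ if $U_i\le q_i:=\frac12+\theta N_i$, and $Y_i=-1$ otherwise. Here $N_i\le2m$ is the number of pushes aimed at $i$, and the $U_i$ are further independent uniform variables on $(0,1)$.

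**Lemma 3.3.** The sequence $\{Y_i\}$ is strictly stationary and NA, and groups of its terms at distance at least $2m$ are independent. Moreover $P(Y_i=0)\le k\rho$, and there are independent symmetric signs $Y_i^0$ with $P(Y_i\ne Y_i^0)\le2\theta$.

**Proof.** The rule defining $Y_i$ commutes with shifts and uses only $U_i$ and the $\omega_s$ with $i-2m<s\le i$. This proves stationarity and the independence statement. A union bound gives $P(Y_i=0)\le m\rho\cdot k/m$. Let $Y_i^0=1$ if $U_i\le1/2$ and $Y_i^0=-1$ otherwise. Then $P(Y_i\neq Y_i^0)\le m\rho+\theta EN_i\le2\theta$. We prove NA in four steps.

*Step 1: comparison of $\nu$ with independent signs.* Let $\mu_0$ be uniform on $\{-1,1\}^m$, and let $y^\pm$ be $y$ with its zeros replaced by $\pm1$. Under $\nu$, each of $y^+$ and $y^-$ is uniform on a set of size $\binom m{(m+k)/2}\ge2^m/D$. This bound follows from $\binom mj\ge e^{mH(j/m)}/(m+1)$ and $H(\frac12+z)\ge\log2-4z^2$, where $H$ is the binary entropy. Thus the laws of $y^\pm$ are at most $D\mu_0$.

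If $\phi$ is nondecreasing, its positive and negative parts satisfy $\phi_+(y)\le\phi_+(y^+)$ and $\phi_-(y)\le\phi_-(y^-)$. Also $\phi\psi\le\phi_+\psi_++\phi_-\psi_-$. Hence, for nondecreasing $\phi,\psi$ depending on disjoint sets of coordinates,
$$\nu|\phi|\le D\,\mu_0|\phi|,\qquad\nu(\phi\psi)\le D\,\mu_0|\phi|\;\mu_0|\psi|.\tag{3.2}$$

*Step 2: reduction to one variable $\omega_s$.* Let $F,G$ be nondecreasing functions of disjoint finite sets of the $Y_i$. Write $E_\omega$ for expectation given $\omega$. The $Y_i$ are independent given $\omega$, so $\operatorname{Cov}(F,G)=\operatorname{Cov}(E_\omega F,E_\omega G)$.

These conditional expectations involve finitely many $\omega_s$, which we reveal from left to right. Fix $s$ and $(\omega_r)_{r<s}$, and let $\mathbf E$ denote integration over $(\omega_r)_{r>s}$. By orthogonality of martingale differences, it suffices to show that $\mathbf EE_\omega F$ and $\mathbf EE_\omega G$ have nonpositive covariance as functions of $\omega_s$.

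Let $\omega^\circ$ be the configuration with neither a push nor a mark at $s$. Let $\nabla_iF\ge0$ be the change in $F$ when its $i$th argument goes from $-1$ to $1$. Define
$$u_F(\omega_s)=\mathbf E(E_\omega F-E_{\omega^\circ}F),\qquad
\Gamma_F(\omega)=\sum_{\substack{s\le i<s+2m\\ i\text{ uncovered}}}E_\omega\nabla_iF,\qquad\alpha_F=\mathbf E\,\Gamma_F(\omega^\circ),$$
and likewise for $G$. We must show that $\operatorname{Cov}(u_F,u_G)\le0$.

A push aimed at $i$ raises $q_i$ by $\theta$ and changes nothing else. So the values of $u_F$ at the $2m$ possible pushes add up to $\theta\alpha_F$. At each push $u_Fu_G=0$, because $F$ and $G$ do not both depend on $Y_i$.

*Step 3: the effect of a mark.* In $\omega^\circ$ there is at most one free mark in $(s,s+m)$. Let $\omega^*$ be $\omega^\circ$ with that mark, if it exists, made empty. Given $\omega^*$, such a mark was empty with probability $1/2$, and otherwise carried a word with law $\nu$. In particular,
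$$\mathbf E\,\Gamma_F(\omega^*)\le2\alpha_F.\tag{3.3}$$

Suppose that $s\le r<s+m$ and that no site of $B_r$ is covered in $\omega^*$. Put
$$\phi_r(y)=E_{\omega^*}F(y\text{ on }B_r,\ Y\text{ elsewhere})-E_{\omega^*}F.$$
This function is nondecreasing. It is centered for the product law $\mu$ of $(Y_i)_{i\in B_r}$ under $\omega^*$. Since $\frac12\le q_i\le\frac12+\frac1{4m}$, we have $\mu_0\le2\mu$. Averaging out one coordinate at a time gives
$$\mu_0|\phi_r|\le2\mu|\phi_r|\le2\sum_{i\in B_r}2q_i(1-q_i)\,\mu(\nabla_i\phi_r)\le\Gamma_F(\omega^*).\tag{3.4}$$

An empty mark $\mathsf e$ at $s$ prevents the marks in $(s,s+m)$ from being free, and has no other effect. It therefore gives $Y$ the same conditional law as $\omega^*$ does. Apply (3.2)–(3.4), with $r$ the position of the free mark in $(s,s+m)$ when there is one. We obtain
$$|u_F(\mathsf e)|\le\tfrac12D\,\mathbf E\,\Gamma_F(\omega^*)\le D\alpha_F.$$

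For a mark at $s$ loaded with $y$, write $u_F(y)=u_F(\mathsf e)+\phi_F(y)$. Whether this mark is free depends only on the fixed past. If it is not free, then $\phi_F=0$. If it is free, no site of $B_s$ is covered in $\omega^*$, and $\phi_F=\mathbf E\phi_s$. In both cases $\phi_F$ is nondecreasing, depends only on coordinates used by $F$, and satisfies $\mu_0|\phi_F|\le2\alpha_F$. By (3.2),
$$\nu|\phi_F|\le2D\alpha_F,\qquad\nu(\phi_F\phi_G)\le4D\alpha_F\alpha_G.$$

*Step 4: conclusion.* Integrating over $\omega_s$ and using (3.1), we find
$$E(u_Fu_G)\le\rho\,(2D^2+4D^2+4D)\,\alpha_F\alpha_G\le\frac{\theta^2}{16m^2}\,\alpha_F\alpha_G,$$
$$Eu_F\ge\frac{(1-2\rho)\theta\alpha_F}{2m}-4\rho D\alpha_F\ge\frac{\theta\alpha_F}{4m}.$$
The second bound also holds for $G$. Hence $E(u_Fu_G)\le Eu_F\,Eu_G$. □

## 4. Main results

In this section we write
$$t=nh\varepsilon,\qquad t_\gamma=t^{2\gamma/(1+\gamma)},\qquad S_n=S_{\{1,\dots,n\}}.$$
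The second term in (2.1) is then $t^2/n+t_\gamma$. If $\gamma<1$ and $t\ge\kappa$, then $t_\gamma\ge\ell$.

**Lemma 4.1.** Fix $\beta>0$. In Case I or II, if $g$ is localized and (2.2) holds, then
$$P(|S_n|>\beta t)\le Ce^{-c\Psi},$$
with constants depending also on $\beta$.

**Proof.** If $\gamma\ge1$, then (2.2) allows $\lambda=\pm c\varepsilon/\sigma$ in Lemma 3.2, with $N=n$. For small $c$, Markov's inequality gives the result.

Let $\gamma<1$. We may assume $nh\varepsilon^2\ge1$, since otherwise $\Psi\le1$. Then
$$n/t^2\le1/h\le e^{t_\gamma}.\tag{4.1}$$
Divide $\{1,\dots,n\}$ into consecutive blocks of length $m=\lceil(2t_\gamma/b_1)^{1/\gamma}\rceil$, the last one possibly shorter. Let $Z$ be the part of $S_n$ coming from the odd blocks, and let $Z^*$ be the sum of independent copies of these block sums. Applying Lemma 2.2 to one block after another gives
$$|Ee^{iuZ}-Ee^{iuZ^*}|\le Cnu^2e^{-2t_\gamma},\qquad u\in\mathbb R.$$
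Fix a smooth function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Fourier inversion of $z\mapsto\chi(4z/(\beta t))$ yields
$$P(|Z|>\beta t/2)\le P(|Z^*|>\beta t/4)+Cnt^{-2}e^{-2t_\gamma}.$$
By (4.1), the last term is at most $Ce^{-t_\gamma}$.

Take $\lambda=c\min\{\varepsilon/\sigma,t_\gamma/t\}$. Since
$$t_\gamma/t=t_\gamma^{-(1-\gamma)/(2\gamma)}\le\min\{\ell/\kappa,\ Cw(m)^{-1/2}\},$$
Lemma 3.2 applies to every block in both cases. For small $c$,
$$P(|Z^*|>\beta t/4)\le2\exp(-\lambda\beta t/4+C\lambda^2nh\sigma)\le2e^{-\lambda\beta t/8}.$$
The even blocks are handled in the same way. Thus
$$P(|S_n|>\beta t)\le C\exp\big(-c\min\{nh\varepsilon^2/\sigma,\ t_\gamma\}\big).$$
This proves the lemma when $t_\gamma\ge t^2/n$. Otherwise $\Psi\le2t^2/n$, and Lemma 2.1 proves it. □

**Theorem 4.1.** Suppose that A1–A3 hold and $\sigma=\kappa$, or that A1–A4 hold and $\sigma=1$. Let $0<h\le1/3$, and assume (2.2). Then, with $\Psi$ given by (2.1),
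$$\sup_{x\in\mathbb R}P\big(|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\big)\le Ce^{-c\Psi},\tag{4.2}$$
$$P\Big(\sup_{x\in\mathbb R}|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\Big)\le\frac C{h^2\varepsilon}\,e^{-c\Psi}.\tag{4.3}$$

**Proof.** Let $V$ be the total variation of $K$, and put $g_x(y)=K((x-y)/h)/V$. By A1, A2 and, in Case II, A4, these functions are localized with a common constant. Since
$$\hat f_n(x)-E\hat f_n(x)=\frac{V}{nh}S_n(g_x),$$
Lemma 4.1 gives (4.2).

The kernel tends to zero at $\pm\infty$, so $K/V=K_1-K_2$, where $K_1,K_2$ are nondecreasing with limits $0$ and $1/2$. Put $g_{q,x}(y)=K_q((x-y)/h)$ for $x\in[-\infty,\infty]$. The function $x\mapsto E(g_{1,x}+g_{2,x})(X_1)$ is continuous and nondecreasing, and runs from 0 to 1. Let $N=\lceil2V/(h^2\varepsilon)\rceil$, and choose points $-\infty=x_0<\dots<x_N=\infty$ at which it takes the values $j/N$. For $x_{j-1}\le x\le x_j$,
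$$g_j^-:=g_{1,x_{j-1}}-g_{2,x_j}\ \le\ g_x\ \le\ g_{1,x_j}-g_{2,x_{j-1}}=:g_j^+.$$

The functions $g_j^\pm$ belong to $\mathcal G$, and $E(g_j^+-g_j^-)(X_1)=1/N\le Ch^2$. Comparison with $g_x$ shows that they too are localized with a common constant. Moreover
$$S_n(g_j^-)-n/N\le S_n(g_x)\le S_n(g_j^+)+n/N,\qquad n/N\le t/(2V).$$
Apply Lemma 4.1 with $\beta=1/(2V)$ to these $2N$ functions to obtain (4.3). □

**Remark 1.** Under A1 and A2 alone, Lemma 2.1 can replace Lemma 4.1 in this proof. Then (4.2) and (4.3) hold for all $0<\varepsilon\le1$ with the Hoeffding exponent $nh^2\varepsilon^2$ in place of $\Psi$.

**Remark 2.** If $\gamma=1$ and the last condition in (2.2) is dropped, take $\lambda=\pm c\varepsilon/(\sigma+\varepsilon\sqrt{\log n})$ in the proof of Lemma 4.1. This gives (4.2) and (4.3) with exponent $nh\varepsilon^2/(\sigma+\varepsilon\sqrt{\log n})$. We do not know whether the extra term is necessary. In Case I the condition holds automatically when $h\le\exp(-\sqrt{\log n})$.

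We turn to the lower bound. Fix a kernel satisfying A2, numbers $a,b,\gamma>0$, and a density $f$ with the following property.

**A5.** The density $f$ is bounded by $M$, has finite variance, and is continuous and positive at its median.

From now on constants may depend on $f$, and $h$ is sufficiently small.

The kernel is positive at one of its continuity points, so $K\ge\delta$ on some interval, for some $\delta>0$. The quantile function $Q$ of $f$ is Lipschitz near $1/2$. Hence there is $c_1\in(0,1]$ with the following property. For every interval $J$ of length at most $2c_1h$ in a fixed neighborhood of $1/2$, there is an $x$ such that
$$g(y):=K((x-y)/h)\ge\delta\qquad\text{for }y\in Q(J).\tag{4.4}$$

In Lemma 3.3 take $\theta=c_2m^{-2}\exp(-b(2m)^\gamma)$, with $c_2$ a small constant. By (3.1),
$$\rho^*\ge\exp\{-C(m^\gamma+k^2/m)\}.\tag{4.5}$$
Realize each mark by a word with law $\nu$ and an independent fair coin $\zeta_s$, the mark being loaded when $\zeta_s=1$.

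Take further independent variables $\xi_i\in\{0,1\}$ with $P(\xi_i=0)=c_1h$, and $U_i'$ uniform on $(0,1)$. Divide $(0,1)$ into consecutive intervals $J_{-1},J_0,J_1$ of lengths $|J_v|=P(\xi_iY_i=v)$. Define
$$X_i=Q\big(\inf J_v+|J_v|U_i'\big),\qquad\text{where }v=\xi_iY_i.\tag{4.6}$$
This sequence is strictly stationary and finitely dependent, and has marginal density $f$.

Assume $k\rho\le c_1h$. Then $c_1h\le|J_0|\le2c_1h$, and $|J_{\pm1}|$ differs from $1/2$ by at most $2\theta+c_1h\le1/4$. For small $c_2$ we can therefore choose $x$ and $g$ by (4.4) with $J=J_0$.

For a free mark at $s$, let $\Delta_s$ be the change in $\sum_{i\in B_s}g(X_i)$ when $\zeta_s$ goes from 0 to 1. Call $s$ *good* if it carries a free mark and $\Delta_s\ge k\delta/4$. Neither $\Delta_s$ nor goodness depends on the coins.

**Lemma 4.2.** Let $\rho\le\min\{\rho^*,c_1h/k\}$, and let $k^2\ge C_2m$ for a sufficiently large constant $C_2$. Then the sequence (4.6) satisfies A1 and A3, and each site is good with probability at least $\rho/2$. If also $k\rho\le c_1^2h^2$, then A4 holds with $M_2=4M^2$.

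**Proof.** Given $Y$, the $X_i$ are independent. For fixed $\xi_i,U_i'$, the variable $X_i$ is nondecreasing in $Y_i$. Conditioning on $Y$ therefore shows that $X$ is NA.

The function $E(X_i\mid Y_i=\cdot)$ is bounded by a constant. Comparing $Y_i$ with $Y_i^0$ gives $|\operatorname{Cov}(X_i,X_j)|\le C\theta$ for $i\ne j$, and the covariance vanishes for $|i-j|\ge2m$. So A3 holds when $c_2$ is small.

On $Q(J_v)\times Q(J_{v'})$, the density of $(X_i,X_j)$ is $f\otimes f$ multiplied by
$$\frac{P(\xi_iY_i=v,\ \xi_jY_j=v')}{|J_v||J_{v'}|}.$$
This ratio is at most 4 unless $v=v'=0$. In that case it is at most $1+2k\rho/(c_1h)^2$. This proves the claim about A4.

Let $\bar g_v=E(g(X_i)\mid Y_i=v)$. Then $\bar g_0\ge\delta$ and $|\bar g_{\pm1}|\le4E|g(X_1)|\le Ch$. Condition on the pushes, the positions of the marks and their words, with a free mark at $s$. Then $\Delta_s$ is a sum of $m$ independent bounded variables. Its variance is at most $Cm$, and its mean is
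$$k\Big(\bar g_0-\frac{\bar g_1+\bar g_{-1}}2\Big)-\theta(\bar g_1-\bar g_{-1})\sum_{i\in B_s}N_i\ \ge\ \frac{k\delta}2.$$
By Chebyshev's inequality, $s$ is good with conditional probability at least $1/2$. Finally, a free mark occurs at $s$ with probability $2\rho(1-2\rho)^{m-1}\ge\rho$. □

**Theorem 4.2.** Fix $K$ satisfying A2, $f$ satisfying A5, and $a,b,\gamma>0$. Let $\Psi$ be given by (2.1), with $\sigma=\kappa$ or with $\sigma=1$. There are $h_0,\varepsilon_0,c,C>0$ such that, whenever $h\le h_0$ and $\kappa/(nh)\le\varepsilon\le\varepsilon_0$, some strictly stationary, finitely dependent sequence with marginal density $f$ satisfies A1, A3 and
$$P\big(|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\big)\ge ce^{-C\Psi}\tag{4.7}$$
at some point $x$. For $\sigma=1$, the sequence also satisfies A4 with $M_2=4M^2$. The sequence and the point may depend on $n,h,\varepsilon$.

**Proof.** The event in (4.7) is $\{|S_n(g)|>t\}$. For the sequence (4.6), condition on everything except the coins of some good sites in $[1,n-m+1]$. Then $S_n(g)$ is a constant plus $\sum\zeta_s\Delta_s$ over those sites, so Lemma 2.4 applies with $\Delta=k\delta/4$. It suffices to give one example for each term of the minimum in (2.1).

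*(a) The first term, with $\sigma=\kappa$.* We use many small clusters. Take
$$m=2\lfloor\eta\ell^{1/\gamma}\rfloor,\qquad k=2\lfloor\eta\kappa\rfloor,\qquad\rho=c_1h/k,$$
where $\eta\le c_1/2$ is a small constant. Note that $\kappa\le\ell^{1/\gamma}$ and $\kappa^2/\ell^{1/\gamma}=\min(\ell,\ell^{1/\gamma})$. For small $h$ we thus have $2\le k\le m\le n/2$, $k^2\ge C_2m$, and
$$m^\gamma+k^2/m\le\big((2\eta)^\gamma+4\eta\big)\ell.$$
For small $\eta$, (4.5) gives $\rho^*\ge h\ge\rho$, so Lemma 4.2 applies. Also $n\rho\ge nh/\kappa\ge1$.

Let $R$ be the number of good sites in $[1,n-m+1]$. Then $ER\ge n\rho/4$. Since $R$ is at most the number of marks in $[1,n]$, we have $ER^2\le6(n\rho)^2$. By the Paley–Zygmund inequality, $R\ge r:=\lceil n\rho/8\rceil$ with probability at least $1/384$.

Now $r\Delta\ge c_1\delta nh/32$ and $r\le Cnh/\kappa$. Apply Lemma 2.4 to the first $r$ good sites, with $\tau=32\varepsilon/(c_1\delta)$, which is at most $1/6$ for small $\varepsilon_0$. This gives
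$$P(|S_n(g)|>t)\ge c\exp(-Cnh\varepsilon^2/\kappa).$$

*(b) The first term, with $\sigma=1$.* An independent sample suffices. Let $X_i',X_i''$ be independent with density $f$, and let a fair coin $\zeta_i$ select $X_i$ from these two. Choose $g$ by (4.4) with $|J|=c_1h$. Since $P(g(X_i'')>\delta/2)\le Ch$, we have $g(X_i')-g(X_i'')\ge\delta/2$ with probability at least $c_1h/2$. As $nh\ge\kappa$ is large, at least $r=\lceil c_1nh/4\rceil$ indices have this property with probability at least $1/2$. Lemma 2.4, with $\Delta=\delta/2$ and $\tau=8\varepsilon/(c_1\delta)$, gives the lower bound $c\exp(-Cnh\varepsilon^2)$.

*(c) The second term.* This is needed only for $\gamma<1$, and we use one large cluster. Let $m$ be the largest even integer not exceeding $\min\{n,t^{2/(1+\gamma)}\}$. Let $k$ be the smallest even integer that is at least $t\max\{\sqrt{C_2},24/\delta\}$. Put
$$\rho=\min\{\rho^*,\ c_1^2h^2/k\}.$$
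Since $\kappa\le t\le nh$, we have $2\le k\le m$ for small $h$. Also $k^2\ge C_2t^2\ge C_2m$. By Lemma 4.2, the sequence satisfies A1, A3 and A4.

The site 1 is good with probability at least $\rho/2$. Lemma 2.4 with $r=1$ and $\tau=1/6$ gives $P(|S_n(g)|>t)\ge c\rho$. By (4.5) and $\ell\le t_\gamma$,
$$\log(1/\rho)\le C\big(m^\gamma+k^2/m+\ell+\log k\big)\le C\big(t_\gamma+t^2/n\big).$$
This completes the proof. □

## 5. Some examples

In this section $h=n^{-\alpha}$ with $0<\alpha<1$, and $K$ satisfies A2. Fix $f$ satisfying A5 and a sufficiently small $\varepsilon>0$. For a given covariance bound, put
$$P_n=\sup\,P\Big(\sup_{x\in\mathbb R}|\hat f_n(x)-E\hat f_n(x)|>\varepsilon\Big).$$
The outer supremum is over all strictly stationary NA sequences with marginal density $f$ that obey the bound.

**Example 5.1.** Let the covariance bound be A3. Geometric decay is the case $\gamma=1$.

**Theorem 5.1.** In this setting, as $n\to\infty$,
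$$-\log P_n\asymp\begin{cases}nh^2,&0<\gamma\le1-2\alpha,\\[2pt](nh)^{2\gamma/(1+\gamma)},&\max(0,1-2\alpha)<\gamma<1,\\[2pt]nh/(\log n)^{1/\gamma},&\gamma\ge1.\end{cases}$$
Moreover, with the same bandwidth, every sequence satisfying A1 and A3 obeys
$$\sup_{x\in\mathbb R}|\hat f_n(x)-E\hat f_n(x)|=O\Big(\sqrt{\frac{\kappa\log n}{nh}}\Big)\quad\text{almost surely}.$$
Under A4 the factor $\kappa$ can be omitted from this rate.

**Proof.** In Case I, (2.2) holds for large $n$, and $\Psi$ has the displayed order. Indeed, $1-2\alpha\ge2\gamma(1-\alpha)/(1+\gamma)$ exactly when $\gamma\le1-2\alpha$. Since $\Psi$ grows at least like a power of $n$, the prefactor in (4.3) is negligible. The first assertion follows from Theorems 4.1 and 4.2.

For the almost sure rates, take $\varepsilon_n=B\sqrt{\sigma\log n/(nh)}$. For large $n$, (2.2) holds, $\Psi=B^2\log n$, and the prefactor in (4.3) is at most $Cn^2$. Choose $B$ large and apply the Borel–Cantelli lemma. □

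For geometric decay and $h=n^{-1/5}$, the uniform exponent in [6] has order $n^{1/5}$, and the Hoeffding exponent has order $n^{3/5}$. The exact worst-case order is $n^{4/5}/\log n$. Thus A1–A3 do not guarantee the independent exponent $nh$, however large $\gamma$ is. For $\gamma>1$, adding A4 restores it.

**Example 5.2.** Let the covariance bound be $|\operatorname{Cov}(X_i,X_j)|\le a|i-j|^{-q}$ for $i\ne j$, where $a,q>0$.

**Theorem 5.2.** In this setting, if $\alpha<1/2$, then $-\log P_n\asymp nh^2$ for every $q$.

**Proof.** Remark 1 gives $-\log P_n\ge cnh^2$ for large $n$. For the converse put $\gamma=1-2\alpha$, and choose $a'>0$ such that $a'\exp(-j^\gamma)\le aj^{-q}$ for all $j\ge1$. The present class contains the class of Example 5.1 with parameters $a',1,\gamma$, so Theorem 5.1 applies. □

For these bandwidths, no polynomial covariance bound improves the order of the exponent that negative association gives by itself.
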